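# A cutting-plane method for quasiconvex multiobjective optimization with oracle complexity independent of the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** A cutting-plane method is proposed for minimizing $m$ continuous, essentially quasiconvex, possibly nondifferentiable functions on $\mathbb R^n$, given a box that contains an initial level set. All cluster points of its iterates are Pareto optimal, and not merely weakly so. For Lipschitz objectives the values converge linearly, and $O(n^2\log(1/\varepsilon))$ oracle calls, as $\varepsilon\to0$, give an $\varepsilon$-efficient point. Each call returns the value and a normalized subgradient of every objective, and the bound does not depend on $m$. Essential quasiconvexity cannot be dropped: for Lipschitz objectives that are only quasiconvex, the deterministic oracle complexity is $\Theta(mn\log(1/\varepsilon))$ for small $\varepsilon$.

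**Keywords** Pareto optimality · Multiobjective optimization · Quasiconvexity · Cutting-plane method · Oracle complexity

## 1 Introduction

A point is *Pareto optimal*, or *efficient*, when no objective can be improved without worsening another. It is *weakly efficient* when the objectives cannot all be improved at once. The second notion is much easier to attain, since a minimizer of any single objective has it. For convex objectives the first is attained by minimizing their sum. For quasiconvex objectives this device fails, because the sum need not be quasiconvex. Their maximum is quasiconvex, but its minimizers are in general only weakly efficient.

Subgradient and bundle methods [2, 10, 12] and proximal methods for quasiconvex problems [1, 15] typically reach weakly efficient or critical points. Da Cruz Neto, Da Silva, Ferreira and Lopes [3] obtained Pareto optimal limits for a subgradient method with essentially quasiconvex Lipschitz objectives. They assume that every sequence of nonefficient points is dominated by a single point. If the Pareto set has empty interior, applying this to a dense sequence shows that the objectives must have a common minimizer. They give no rate, and they leave open how to extend cutting-plane and bundle methods to this setting.

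The purpose of this paper is to answer the cutting-plane question. In place of the assumption above, we suppose that the level set determined by an initial simplex lies in a known cube $[-R,R]^n$. Let $r$ be the radius of a ball in that simplex. We prove two results.

- For continuous, essentially quasiconvex objectives, our method produces nested level sets whose intersection consists of Pareto optimal points. If the objectives are $L$-Lipschitz and $\varepsilon\le LR$, it finds an $\varepsilon$-efficient point (Definition 2.1) within
$$O\Big(n\log\frac{2nR}{r}+n^2\log\frac{2nLR}{\varepsilon}\Big)$$
oracle calls, **whatever the number of objectives** (Theorem 4.5).
- For $L$-Lipschitz objectives that are only quasiconvex, order $mn\log(LR/\varepsilon)$ calls are necessary and sufficient for deterministic methods when $\varepsilon$ is small (Corollary 5.4). A bound independent of $m$ must then be exponential in $n$.

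The first bound has the order of the classical ellipsoid bound for a single function. Only the number of calls is independent of $m$: each call evaluates all the objectives.

The standard route to efficient points is lexicographic and solves $m$ scalar problems; see [7] for an approximate version. For affine objectives, exact linear algebra bounds the number of stages by the dimension, as in the computation of the nucleolus [13]. We know of no earlier bound that is polynomial in $n$ and $\log(1/\varepsilon)$ and free of $m$ for nonlinear quasiconvex objectives. Cutting planes for one quasiconvex function are classical [14]; see also [17].

Our construction borrows three ideas. Inscribed ellipsoids and their volume inequality come from Tarasov, Khachiyan and Erlikh [19] and Khachiyan [9]. Shallow cuts at points surrounding a center go back to [4, 14]. Measuring progress by the volume of an inflated set is the Steiner potential of Liu, Paes Leme and Schneider [11]. What we add is a contracting simplex that fixes the levels of all objectives at once, and a potential that couples two concentric ellipsoids.

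Section 2 contains the definitions and geometric tools. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. Section 5 treats objectives that are only quasiconvex, and Sect. 6 closes with open questions.

## 2 Basic assumptions and properties

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B$ for the closed unit ball. Vector inequalities are componentwise, and $\log$ is the natural logarithm. The problem is
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m).\tag{2.1}$$
For $t\in\mathbb R^m$ let $K(t)=\{x:F(x)\le t\}$. Throughout, $Q=[-R,R]^n$.

**Definition 2.1** Let $\varepsilon\ge0$. A point $x$ is *$\varepsilon$-efficient* if $F(y)\le F(x)$ implies $f_i(y)\ge f_i(x)-\varepsilon$ for every $i$.

This is approximate efficiency in the sense of Tanaka [18], for the maximum norm. The case $\varepsilon=0$ is Pareto optimality.

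**Definition 2.2** A function $f:\mathbb R^n\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *essentially quasiconvex* if, in addition, all its local minimizers are global.

**Definition 2.3** A unit vector $s$ is a *normal* of $f$ at $x$ if $\langle s,y-x\rangle\le0$ whenever $f(y)\le f(x)$. It is a *weak normal* if this holds whenever $f(y)<f(x)$. The zero vector counts as a normal and as a weak normal exactly when $x$ minimizes $f$.

**Remark 2.4** Normalizing a Gutiérrez subgradient [6], as used in [3], gives a normal. Normalizing a Plastria subgradient [16] gives a weak normal. An *oracle call* at $x$ returns $F(x)$ and vectors $s_1(x),\dots,s_m(x)$. These are normals of $f_1,\dots,f_m$ in Sects. 3 and 4, and weak normals in Sect. 5.

**Proposition 2.5** *Let $f$ be continuous and quasiconvex.*

(i) *A weak normal exists at every point. If $f$ is essentially quasiconvex, so does a normal.*

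(ii) *If $s\neq0$ is a weak normal at $x$ and $\langle s,y-x\rangle\ge0$, then $f(y)\ge f(x)$.*

*Proof* At a minimizer take $s=0$. Otherwise $U=\{y:f(y)<f(x)\}$ is nonempty, open and convex, and can be separated from $x$. In the essentially quasiconvex case, a point with value $f(x)$ is not a local minimizer, so it lies in the closure of $U$. This proves (i). For (ii), the open set $U$ lies in the interior of the halfspace $\langle s,y-x\rangle\le0$. □

We recall the center of gravity method [14]. It rests on Grünbaum's theorem [5]: a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.6** *Let the $f_i$ be continuous and quasiconvex, and let $K=K(t)$ have nonempty interior and lie in a convex body $P$. Let $g$ be quasiconvex and $L$-Lipschitz, with weak normals available. Given $V\ge\operatorname{vol}P/\operatorname{vol}K$ and $\theta\in(0,1)$, at most $\lceil3\log(V\theta^{-n})\rceil$ calls give a point $x\in K$ with $g(x)\le\min_Kg+\theta L\operatorname{diam}K$.*

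*Proof* Call the oracle at the centroid $c$ of the current body. If $f_i(c)>t_i$ for some $i$, cut through $c$ with $s_i(c)$; this removes no point of $K$. Otherwise cut with a weak normal of $g$, or return $c$ if that normal is zero.

After the stated number of steps, the volume is less than $\theta^n\operatorname{vol}K$. Let $y$ minimize $g$ on $K$. Some $w\in y+\theta(K-y)\subset K$ has been removed, necessarily by a cut for $g$ at some $c\in K$. Hence $g(c)\le g(w)\le g(y)+\theta L\operatorname{diam}K$. Return the best centroid found in $K$. □

For a symmetric positive definite matrix $A$, let $E(c,A)=c+AB$. Its support function is $v\mapsto\langle v,c\rangle+\|Av\|$. For $E=E(c,A)$ and $E'=E(c',A')$ define
$$\gamma(E,E')=1+\max_{v\ne0}\frac{\max\{(\|Av\|-\|A'v\|)^2,\ \langle v,c-c'\rangle^2\}}{4\|Av\|\,\|A'v\|}.$$
Parts (i) and (ii) of the next lemma are a variant of the inequality of [9, 19].

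**Lemma 2.7** *Let $\gamma=\gamma(E,E')$ and $\bar c=(c+c')/2$.*

(i) *The convex hull of $E\cup E'$ contains an ellipsoid $E(\bar c,\bar A)$ with*
$$2\log\det\bar A\ge\log\det A+\log\det A'+\log\gamma.$$

(ii) *If $E'\subset\{y:\langle s,y-c\rangle\le\|As\|/3\}$ for some $s\ne0$, then $\log\gamma\ge1/25$.*

(iii) $E\subset E(c',8\gamma A')$.

*Proof* (i) Both $\gamma$ and the assertion are invariant under invertible affine maps. So let $A=I$ and $A'=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $v$ attain the maximum defining $\gamma$, and put $a=\|v\|$, $b=\|A'v\|$ and $d=(c-c')/2$.

Suppose first that the inner maximum is $(a-b)^2$. Then $\gamma=\phi(b/a)$, where $\phi(\lambda)=(1+\lambda)^2/(4\lambda)$ is convex and at least $1$. Take $\bar A=(I+A')/2$, so that $E(\bar c,\bar A)\subset(E+E')/2$. Since $b/a$ lies between the extreme $\lambda_l$,
$$\gamma\le\prod_l\phi(\lambda_l)=(\det\bar A)^2/\det A'.$$

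Otherwise $\gamma=1+\langle v,d\rangle^2/(ab)$. Take $\bar A^2=A'+dd^T$. The support function of the convex hull, translated by $-\bar c$, is
$$h(w)=\max\{\|w\|+\langle w,d\rangle,\ \|A'w\|-\langle w,d\rangle\}\ge0.$$
It satisfies
$$(h(w)-\langle w,d\rangle)(h(w)+\langle w,d\rangle)\ge\|w\|\,\|A'w\|\ge\langle w,A'w\rangle.$$
Thus $h(w)\ge\|\bar Aw\|$, which is the required inclusion. By the Cauchy–Schwarz inequality,
$$\frac{(\det\bar A)^2}{\det A'}=1+\langle d,A'^{-1}d\rangle\ge1+\frac{\langle v,d\rangle^2}{\langle v,A'v\rangle}\ge\gamma.$$

(ii) Let $\beta=\|A's\|/\|As\|$. The hypothesis says $\langle s,c-c'\rangle\ge(\beta-1/3)\|As\|$. If $\beta\le2/3$, then $\gamma-1\ge(1-\beta)^2/(4\beta)\ge1/24$. If $\beta\ge2/3$, then $\gamma-1\ge(\beta-1/3)^2/(4\beta)\ge1/24$. Finally, $\log(25/24)\ge1/25$.

(iii) Fix $v\neq0$. Put $a=\|Av\|$, $b=\|A'v\|$ and $u=\max\{|a-b|,|\langle v,c-c'\rangle|\}/b$. Then
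$$u^2\le4(\gamma-1)a/b\le4(\gamma-1)(1+u).$$
Since $u-1\le u^2/(1+u)$, we get $u\le4\gamma-3$. Therefore $\langle v,c-c'\rangle+a\le(1+2u)b\le8\gamma b$. □

We now introduce the potential. A *system* $P$ is a finite list of inequalities $\langle a_l,y\rangle\le b_l$ with $\|a_l\|=1$. It includes the $2n$ inequalities defining $Q$, and its solution set, also denoted by $P$, has nonempty interior. Increasing every $b_l$ by $\eta>0$ gives the polytope $P^\eta\supset P+\eta B$.

**Definition 2.8** Let $M=200n$ and
$$\Psi(P,\eta)=\sup\{\log\det A+M\log\det H:\ E(c,A)\subset P,\ E(c,H)\subset P^\eta\}.\tag{2.2}$$
A feasible triple $(c,A,H)$ is *central* for $(P,\eta)$ if its value is at least $\Psi(P,\eta)-1/100$.

Problem (2.2) is a convex program, with constraints $\langle a_l,c\rangle+\|Aa_l\|\le b_l$ and $\langle a_l,c\rangle+\|Ha_l\|\le b_l+\eta$. If $P$ contains a ball of radius $\varrho$, then
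$$n\log\varrho+Mn\log\eta\le\Psi(P,\eta)\le n\log R+Mn\log(R+\eta).\tag{2.3}$$
The upper bound is Hadamard's inequality.

**Lemma 2.9** *Let $P'$ be a system obtained by adding inequalities to $P$, and let $0<\eta'\le\eta$. If $(c,A,H)$ is central for $(P,\eta)$ and $(c',A',H')$ is central for $(P',\eta')$, then*
$$\Psi(P,\eta)-\Psi(P',\eta')\ge\log\gamma\big(E(c,A),E(c',A')\big)+M\log\gamma\big(E(c,H),E(c',H')\big)-\frac1{50}.$$

*Proof* Let $G$ be the sum of the two logarithmic terms. Both triples are feasible for $(P,\eta)$. Applied to each pair of ellipsoids, Lemma 2.7(i) gives a triple with center $(c+c')/2$ that is feasible for $(P,\eta)$. Its value is at least $\frac12(\Psi(P,\eta)+\Psi(P',\eta')-\frac1{50}+G)$ and at most $\Psi(P,\eta)$. □

**Lemma 2.10** *If $(c,A,H)$ is central for $(P,\eta)$, then $P\subset E(c,8nH)$.*

*Proof* Let $y\in P$, $u=y-c$ and $\tau=1/(4n+2)$. For $G\in\{A,H\}$ define $G_\tau$ by $G_\tau^2=(1-2\tau)G^2+\tau^2uu^T$. Given $w$, put $\delta=\langle w,u\rangle$ and $h=\max\{\|Gw\|,\delta\}$. Then $h-\tau\delta\ge0$ and
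$$(h-\tau\delta)^2\ge(1-2\tau)h^2+\tau^2\delta^2\ge\|G_\tau w\|^2.$$
So the convex hull of $E(c,G)$ and $y$ contains $E(c+\tau u,G_\tau)$, and the triple $(c+\tau u,A_\tau,H_\tau)$ is feasible.

Since $n\log(1-2\tau)\ge-1/2$,
$$2\log\det G_\tau\ge2\log\det G-\tfrac12+\log(1+\tau^2\|G^{-1}u\|^2).$$
Centrality now gives $M\log(1+\tau^2\|H^{-1}u\|^2)\le(1+M)/2+1/50\le M$. Hence $\|H^{-1}u\|\le\sqrt{e-1}\,(4n+2)\le8n$. □

## 3 The algorithm

We work under the following two conditions.

**Assumption 3.1** *Each $f_i$ is continuous and essentially quasiconvex, and the oracle returns normals.*

**Assumption 3.2** *We are given a simplex $S_0$, containing a ball of radius $r>0$, such that $K(t^0)\subset Q$. Here $t_i^0$ is the largest value of $f_i$ at a vertex of $S_0$.*

Assumption 3.2 holds for any $S_0$ and sufficiently large $R$ if one objective has bounded sublevel sets. Taking $S_0$ small around a starting point $x^0$ makes $t^0$ as close to $F(x^0)$ as desired.

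A cut from $f_i$ at $x$ is valid only for points that are no worse than $x$ in $f_i$. To keep its cuts, a method must therefore only lower its levels $t$. It cannot simply lower them to $F(x)$, because $K(F(x))$ may have empty interior. We read the levels from a small simplex, which keeps every level set solid.

**Algorithm**

0. **Initialization.** Compute $t^0$. Let $P$ be the system defining $Q$, and set $\eta_0=R$ and $k=1$.

1. **Centering.** Find a central triple $(c,A,H)$ for $(P,\eta_{k-1})$ and call the oracle at $c$. If $f_i(c)>t_i^{k-1}$ for some $i$, add the *centering cut* $\langle s_i(c),y-c\rangle\le0$ to $P$ and repeat this step. Otherwise set $c^k=c$, $H_k=H$ and $P_k=P$.

2. **Contraction.** Let $\rho_k$ be the largest number in $(0,1]$ such that
$$S_k:=c^k+\rho_k(S_{k-1}-c^k)\subset E(c^k,H_k/6).\tag{3.1}$$
Call the oracle at the $n+1$ vertices of $S_k$. For each $i$, choose a vertex $z_i^k$ at which $f_i$ is largest. Set $t_i^k=f_i(z_i^k)$ and $s_i^k=s_i(z_i^k)$. Let $x^k$ be the barycenter of $S_k$.

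3. **Widest cut.** Choose $j$ maximizing $\|H_ks_j^k\|$, and set
$$w_k=\|H_ks_j^k\|,\qquad\eta_k=\min\{\eta_{k-1},w_k/6\}.\tag{3.2}$$
If $w_k=0$, **STOP**. Otherwise add $\langle s_j^k,y-z_j^k\rangle\le0$ to $P$, increase $k$ by one and go to Step 1.

**Remark 3.3** The algorithm needs neither a Lipschitz constant nor a target accuracy. It uses values only to compare points within one objective, so it is unaffected by strictly increasing continuous transformations of the objectives.

Write $K_k=K(t^k)$. By quasiconvexity, $S_k\subset K_k$.

**Proposition 3.4** *Under Assumptions 3.1 and 3.2 the algorithm is well defined. Each centering cut lowers $\Psi$ by at least $1/50$, Step 1 is finite, and*
$$x^k\in S_k\subset K_k\subset K_{k-1}\subset P_k.\tag{3.3}$$

*Proof* Suppose that $K_{k-1}\subset P$ when iteration $k$ begins; this is true for $k=1$. If $f_i(c)>t_i^{k-1}$, then $c$ does not minimize $f_i$. So $s_i(c)\ne0$, and the centering cut keeps $K_{k-1}$. In particular, $P$ always contains $S_{k-1}$.

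By Lemmas 2.7(ii) and 2.9, each such cut lowers $\Psi$ by at least $1/25-1/50$. The lower bound in (2.3) shows that Step 1 ends, with $c^k\in K_{k-1}\subset P_k$.

Convexity gives $S_k\subset K_{k-1}$, and hence $t^k\le t^{k-1}$. Finally, every $y\in K_k$ has $f_j(y)\le f_j(z_j^k)$. Since $s_j^k$ is a normal, the cut of Step 3 keeps $K_k$. □

If the algorithm stops at iteration $k$, then every $s_i^k$ vanishes, so $K_k$ consists of common minimizers of the objectives. In that case we keep $K_k$, $x^k$ and $\eta_k=0$ fixed for all later indices.

## 4 Convergence analysis

Assumptions 3.1 and 3.2 hold throughout this section. Define
$$\omega(\delta)=\sup\{|f_i(y)-f_i(y')|:\ 1\le i\le m,\ y\in Q,\ \|y'-y\|\le\delta\}.$$
Then $\omega(\delta)\to0$ as $\delta\to0$, and $\omega(\delta)\le L\delta$ for $L$-Lipschitz objectives.

We first show that the single number $\eta_k$ controls all the objectives.

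**Proposition 4.1** *For all $k$, all $i$ and all $y,y'\in K_k$,*
$$|f_i(y)-f_i(y')|\le\omega(54n\eta_k).$$
*Consequently, every point of $K_k$ is $\omega(54n\eta_k)$-efficient.*

*Proof* If $\eta_k=R$, the inequality follows from $\operatorname{diam}Q=2\sqrt nR$. Otherwise $\eta_k=w_l/6$ for some $l\le k$. Since $K_k\subset K_l$, it suffices to prove that
$$t_i^l-\omega(9nw_l)\le f_i(y)\le t_i^l\qquad\text{for all }y\in K_l.\tag{4.1}$$

Only the first inequality needs proof. Write $s=s_i^l$ and $z=z_i^l$. If $s=0$, then $t_i^l=\min f_i$ and we are done. Otherwise, Lemma 2.10, (3.1) and (3.3) give
$$0\le\langle s,z-y\rangle\le(8n+1/6)\|H_ls\|\le9nw_l.$$
The point $\tilde y=y+\langle s,z-y\rangle s$ satisfies $\langle s,\tilde y-z\rangle=0$. So $f_i(\tilde y)\ge t_i^l$ by Proposition 2.5(ii). As $\|\tilde y-y\|\le9nw_l$, (4.1) follows.

For the last assertion, note that $x\in K_k$ and $F(y)\le F(x)$ imply $y\in K_k$. □

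It remains to show that $\eta_k$ decreases quickly. The volume of $P$ alone cannot show this, since it may be lost indefinitely in directions in which $P$ is already very thin. The ellipsoid in $P^\eta$ always has room of width $\eta$. Its weight $M$ makes each widest cut pay for the next contraction of the simplex.

Let $\ell=\log(48nR/r)$, and let $T_k$ be the number of calls made up to the end of iteration $k$.

**Proposition 4.2** *For every iteration $k$ that is executed,*
$$T_k\le104\,n\ell+20400\,n^2\log(2R/\eta_{k-1}).\tag{4.2}$$
*Moreover, for all $k\ge0$,*
$$\eta_k\le2R\exp\Big(\frac{\ell}{200n}-\frac{k}{51n}\Big).\tag{4.3}$$

*Proof* Put $\Psi_0=\Psi(Q,R)$, $\Psi_k=\Psi(P_k,\eta_{k-1})$ and $D_k=\Psi_0-\Psi_k$. The potential never increases during the run. Let $E_l=E(c^l,H_l)$, and set
$$\gamma_l=\gamma(E_l,E_{l+1}),\qquad\Gamma_k=\sum_{l=1}^{k-1}\log\gamma_l.$$

We first bound $D_k$ from below. Let $l<k$, and let $\langle s,y-z\rangle\le0$ be the widest cut of iteration $l$. The ellipsoid $E_{l+1}$ satisfies this inequality relaxed by $\eta_l$. By (3.1) and (3.2), every $y\in E_{l+1}$ therefore has
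$$\langle s,y-c^l\rangle\le\langle s,z-c^l\rangle+\eta_l\le\frac{w_l}6+\frac{w_l}6=\frac{\|H_ls\|}3.$$
So $\log\gamma_l\ge1/25$ by Lemma 2.7(ii). Lemma 2.9 gives
$$\Psi_l-\Psi_{l+1}\ge M\log\gamma_l-1/50\ge199n\log\gamma_l.$$
Summing over $l$,
$$D_k\ge199n\,\Gamma_k\ge199n(k-1)/25.\tag{4.4}$$

Next we estimate the contractions. Lemma 2.10 gives $S_0\subset E(c^1,8nH_1)$, so $\rho_1\ge1/(48n)$. Lemma 2.7(iii) gives $S_l\subset E_l\subset E(c^{l+1},8\gamma_lH_{l+1})$, so $\rho_{l+1}\ge1/(48\gamma_l)$. Since $\log48<97/25$, it follows that $\log(1/\rho_{l+1})\le98\log\gamma_l$.

The simplex $S_k$ contains a ball of radius $r_k=r\rho_1\cdots\rho_k$. By these estimates and (4.4),
$$n\log(R/r_k)\le n\ell+98n\Gamma_k\le n\ell+D_k/2.\tag{4.5}$$
This ball lies in $P_k$, so (2.3) yields
$$D_k\le n\log(R/r_k)+Mn\log(2R/\eta_{k-1}).$$
Combining the last two inequalities, we obtain
$$D_k\le2n\ell+400n^2\log(2R/\eta_{k-1}).\tag{4.6}$$

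By Proposition 3.4, the first $k$ iterations make at most $50D_k$ centering cuts. Each iteration uses $n+2$ further calls, and the initialization uses $n+1$. By (4.4), $(n+2)(k-1)\le D_k$. Hence $T_k\le2n+3+51D_k$. Since $r\le R$, we have $2n+3\le2n\ell$, and (4.2) follows from (4.6).

If $\eta_k>0$, iteration $k+1$ is executed, and (4.4) and (4.6) with index $k+1$ give (4.3). If $\eta_k=0$, (4.3) is trivial. □

**Theorem 4.3** *The set $K_\infty=\bigcap_kK_k$ is nonempty, compact and convex, and all its points are Pareto optimal. On it, $F$ takes a single value $F^*\le t^0$. Furthermore,*
$$\|F(x)-F^*\|_\infty\le\omega(54n\eta_k)\qquad\text{for all }x\in K_k.\tag{4.7}$$
*In particular, $F(x^k)\to F^*$, and every cluster point of the bounded sequence $\{x^k\}$ is Pareto optimal.*

*Proof* The sets $K_k$ are nonempty, compact, convex and nested. By (4.3), $\eta_k\to0$. Proposition 4.1 then shows that $F$ is constant on $K_\infty$ and that (4.7) holds.

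If $F(y)\le F^*$, then $F(y)\le t^k$ for all $k$. So $y\in K_\infty$ and $F(y)=F^*$. This proves Pareto optimality. By (3.3), the cluster points of $\{x^k\}$ lie in $K_\infty$. □

Full convergence of the points, as in [3], is obtained by a selection that does not interfere with the algorithm. Let $\hat x^k\in K_k$ be the point given by Lemma 2.6 with
$$K=K_k,\quad P=Q,\quad g=\|\cdot\|,\quad V=(\sqrt nR/r_k)^n,\quad\theta=1/(k+1).$$
If the algorithm has stopped, $r_k$ keeps its last value.

**Theorem 4.4** *The whole sequence $\{\hat x^k\}$ converges to a Pareto optimal point, namely the point $x^*$ of least norm in $K_\infty$.*

*Proof* Since $x^*\in K_k$, we have $\|\hat x^k\|\le\|x^*\|+2\sqrt nR/(k+1)$. Every cluster point lies in $K_\infty$ and has norm at most $\|x^*\|$, so it equals $x^*$. □

For an executed iteration $k$, (4.4)–(4.6) show that computing $\hat x^k$ costs at most a constant multiple of the right-hand side of (4.2).

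We can now state the main result.

**Theorem 4.5** *Suppose that Assumptions 3.1 and 3.2 hold and that every $f_i$ is $L$-Lipschitz. Then the values converge linearly to the Pareto optimal value $F^*$:*
$$\|F(x^k)-F^*\|_\infty\le108\,nLR\exp\Big(\frac{\ell}{200n}-\frac k{51n}\Big).$$
*For $0<\varepsilon\le LR$, the algorithm reaches an $\varepsilon$-efficient point $x^k$, with $F(x^k)\le t^0$ and $\|F(x^k)-F^*\|_\infty\le\varepsilon$, after at most*
$$104\,n\log\frac{48nR}r+20400\,n^2\log\frac{108\,nLR}\varepsilon$$
*oracle calls. Neither bound depends on $m$.*

*Proof* The first assertion follows from (4.3) and (4.7). For the second, let $k$ be the first index with $54nL\eta_k\le\varepsilon$. Then $k\ge1$ and $\eta_{k-1}>\varepsilon/(54nL)$, so (4.2) gives the bound on the calls. The properties of $x^k$ follow from (3.3), Proposition 4.1 and (4.7). □

## 5 Objectives that are only quasiconvex

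We now drop essential quasiconvexity, so an objective may be constant on an open set above its minimum. The objectives are quasiconvex and $L$-Lipschitz, with $L$ known. The oracle returns weak normals, and Assumption 3.2 remains in force. We determine the order of the complexity in this class.

The upper bound comes from lexicographic minimization with slack. The inner radius of the level set shrinks at each stage, so solving each stage from scratch would give a bound quadratic in $m$. The next lemma lets the stages share the work of locating that set.

For a polytope $P$ with nonempty interior, let $\psi(P)=\max\{\log\det A:E(c,A)\subset P\}$. John's theorem [8] states that the maximizing ellipsoid satisfies $P\subset E(c,nA)$.

**Lemma 5.1** *Let $K=K(t)$ have nonempty interior and lie in a polytope $P$. One can find a polytope $P'$ with*
$$K\subset P'\subset P,\qquad\operatorname{vol}P'\le(6n^2)^n\operatorname{vol}K,$$
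*using at most $n+1+25(\psi(P)-\psi(P'))$ calls.*

*Proof* We construct points $z_0,\dots,z_n\in K$ in turn. To find $z_l$, let $E(c,A)$ be the maximizing ellipsoid of the current polytope. If $l=0$, try $z=c$. If $l\ge1$, choose a unit vector $\nu_l$ orthogonal to $z_p-z_0$ for all $p<l$, with $\langle\nu_l,c-z_0\rangle\ge0$, and try
$$z=c+\frac{A^2\nu_l}{3\|A\nu_l\|}\in E(c,A/3).$$

If $f_i(z)>t_i$ for some $i$, add the cut $\langle s_i(z),y-z\rangle\le0$, which keeps $K$, and try again. By Lemma 2.7(i) and (ii), this lowers $\psi$ by at least $1/25$. Since $\psi$ is bounded below on polytopes containing $K$, there are finitely many failures. If $z\in K$, set $z_l=z$. This proves the bound on the calls.

When $z_l$ is accepted, with $l\ge1$, we have $h_l:=\langle\nu_l,z_l-z_0\rangle\ge\|A\nu_l\|/3$. By John's theorem, the final polytope $P'$ has width at most $6nh_l$ in the direction $\nu_l$. Let $N$ have rows $\nu_l$ and let $Z$ have columns $z_l-z_0$. Then $NZ$ is triangular, with diagonal entries $h_l>0$. Hence
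$$\operatorname{vol}P'\le\frac{\prod_l6nh_l}{|\det N|}=(6n)^n|\det Z|\le(6n)^n\,n!\operatorname{vol}K\le(6n^2)^n\operatorname{vol}K.\qquad\square$$

**Theorem 5.2** *For $0<\varepsilon\le LR$, a deterministic method finds an $\varepsilon$-efficient point $x$ with $F(x)\le t^0$ using*
$$O\big(n\log(R/r)+mn\log(2nLR/\varepsilon)\big)$$
*calls.*

*Proof* Let $\theta=\varepsilon/(4\sqrt nLR)$. Start with $t=t^0$, $K^{(0)}=K(t^0)$ and $P=Q$. For $j=1,\dots,m$, do the following.

1. Replace $P$ by the polytope that Lemma 5.1 gives for $K^{(j-1)}$.
2. Apply Lemma 2.6 to a copy of $P$, with $g=f_j$ and $V=(6n^2)^n$. This gives $y^j\in K^{(j-1)}$ with $f_j(y^j)\le\min_{K^{(j-1)}}f_j+\varepsilon/2$.
3. Replace $t_j$ by $\min\{t_j,f_j(y^j)+\varepsilon/2\}$, and set $K^{(j)}=K(t)$.

By Lipschitz continuity, $K^{(j)}$ contains $y^j+\theta(K^{(j-1)}-y^j)$. Hence it contains a ball of radius $\theta^jr$. The total decrease of $\psi(P)$ is therefore at most $n\log(R/r)+mn\log(1/\theta)$. Lemmas 5.1 and 2.6 now give the stated count.

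Return $x=y^m\in K^{(m)}$. If $F(y)\le F(x)$, then $y\in K^{(j-1)}$ for every $j$. So
$$f_j(y)\ge f_j(y^j)-\varepsilon/2\ge t_j-\varepsilon\ge f_j(x)-\varepsilon.\qquad\square$$

The lower bound runs the bisection adversary of [14] in $m$ disjoint boxes.

**Theorem 5.3** *Let $q=\lceil m^{1/n}\rceil$, let $\varepsilon>0$, and let $S_0\subset Q$ be any simplex with nonempty interior. Suppose that a deterministic method returns an $\varepsilon$-efficient point within $N$ calls, for every problem and oracle of this section with these data. Then*
$$N+1>mn\log_2\frac{LR}{2q\varepsilon}.$$

*Proof* Divide $Q$ into $q^n$ equal cubes, and let $C_1,\dots,C_m$ be $m$ of them. We answer the calls while shrinking these boxes.

At a point $x\notin Q$, return the value $L\operatorname{dist}(x,Q)$ and the gradient of $\operatorname{dist}(\cdot,Q)$ for every objective.

A point $x\in Q$ lies in the interior of at most one box. If it does, bisect a longest side of that box, and keep a half whose interior does not contain $x$. Then, for every $i$, return the value $0$ and a signed coordinate vector $s_i$ with $\langle s_i,y-x\rangle\le0$ on $C_i$.

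Treat the output $\bar x$ as one more call. With the final boxes, define
$$f_i(x)=L\operatorname{dist}(x,Q)-L\operatorname{dist}(x,\mathbb R^n\setminus C_i).$$
The sublevel sets of $f_i$ are empty, boxes, or sets $Q+\lambda B$, so $f_i$ is quasiconvex. It is $L$-Lipschitz, because its two terms are $L$-Lipschitz and are nonzero on disjoint open sets. Since $t^0\le0$, Assumption 3.2 holds. The set $\{f_i<0\}$ is the interior of $C_i$, so all the answers given were correct. Also, $F(\bar x)\ge0$.

Some box $C_j$ was bisected $k\le(N+1)/m$ times. Its center $y$ satisfies $f_i(y)=0$ for $i\ne j$, and
$$f_j(y)=-\frac{LR}q\,2^{-\lceil k/n\rceil}<-\frac{LR}{2q}\,2^{-k/n}.$$
Thus $F(y)\le F(\bar x)$, and $\varepsilon$-efficiency forces $\varepsilon>(LR/2q)\,2^{-k/n}$. Rearranging gives the result. □

**Corollary 5.4** *If $LR/\varepsilon\ge\max\{(4nq)^2,R/r\}$, the deterministic oracle complexity of finding an $\varepsilon$-efficient point in the class of this section is*
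$$\Theta\big(mn\log(LR/\varepsilon)\big),$$
*with absolute constants. Moreover, for every positive integer $q$, with $m=q^n$ and $\varepsilon=LR/(4q)$, at least $n\,(LR/(4\varepsilon))^n$ calls are necessary.*

*Proof* Under the first condition, $\log(LR/(2q\varepsilon))\ge\frac12\log(LR/\varepsilon)$, while $\log(R/r)$ and $\log(2n)$ are at most $\log(LR/\varepsilon)$. Theorems 5.2 and 5.3 give the first assertion. The second is Theorem 5.3 with the stated values. □

## 6 Final remarks

For Lipschitz objectives with a known bounded level set, essential quasiconvexity separates two very different situations. With it, any number of objectives can be handled in a number of calls polynomial in $n$ and $\log(1/\varepsilon)$. Without it, the cost of deterministic methods is proportional to $m$ at high accuracy, and can be exponential in $n$.

Sections 3 and 4 use the finiteness of $m$ only to select the widest cut and to ensure that $\omega(\delta)\to0$. They therefore apply to an infinite family of objectives with a common modulus of continuity. It suffices to choose $j$ in Step 3 within a factor $2$ of the supremum, which replaces $54$ by $108$ in Proposition 4.1.

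We have not proved that the factor $n^2$ is optimal. In the essentially quasiconvex Lipschitz case, Theorems 4.5 and 5.2 together give $O(n\min\{m,n\}\log(1/\varepsilon))$ calls as $\varepsilon\to0$. The only lower bound we know there is the scalar one, of order $n\log(1/\varepsilon)$ [14]. For convex objectives, minimizing their sum takes $O(n\log(m/\varepsilon))$ calls, which is better unless $m$ is exponentially large in $n$.

It also remains open whether comparisons of values, which the method of [3] does not use, can be avoided while keeping linear convergence. The constants above were not optimized, and we make no claim about numerical performance.

## References

1. Apolinário, H.C.F., Papa Quiroz, E.A., Oliveira, P.R.: A scalarization proximal point method for quasiconvex multiobjective minimization. J. Glob. Optim. **64**, 79–96 (2016)
2. Bello Cruz, J.Y.: A subgradient method for vector optimization problems. SIAM J. Optim. **23**, 2169–2182 (2013)
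3. Da Cruz Neto, J.X., Da Silva, G.J.P., Ferreira, O.P., Lopes, J.O.: A subgradient method for multiobjective optimization. Comput. Optim. Appl. **54**, 461–472 (2013)
4. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
5. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
6. Gutiérrez Díez, J.M.: Infragradients and directions of decrease. Rev. R. Acad. Cienc. Exactas Fís. Nat. Madr. **78**, 523–532 (1984)
7. Hartman, E., Hassidim, A., Aumann, Y., Segal-Halevi, E.: Leximin approximation: from single-objective to multi-objective. arXiv:2303.12506 (2023)
8. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
9. Khachiyan, L.G.: An inequality for the volume of inscribed ellipsoids. Discrete Comput. Geom. **5**, 219–222 (1990)
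10. Kiwiel, K.C.: A descent method for nonsmooth convex multiobjective minimization. Large Scale Syst. **8**, 119–129 (1985)
11. Liu, A., Paes Leme, R., Schneider, J.: Optimal contextual pricing and extensions. arXiv:2003.01703 (2020)
12. Mäkelä, M.M., Karmitsa, N., Wilppu, O.: Proximal bundle method for nonsmooth and nonconvex multiobjective optimization. In: Mathematical Modeling and Optimization of Complex Structures, pp. 191–204. Springer, Cham (2016)
13. Maschler, M., Peleg, B., Shapley, L.S.: Geometric properties of the kernel, nucleolus, and related solution concepts. Math. Oper. Res. **4**, 303–338 (1979)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Papa Quiroz, E.A., Apolinário, H.C.F., Villacorta, K.D.V., Oliveira, P.R.: A linear scalarization proximal point method for quasiconvex multiobjective minimization. arXiv:1510.00461 (2015)
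16. Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes. J. Optim. Theory Appl. **46**, 37–53 (1985)
17. Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)
18. Tanaka, T.: A new approach to approximation of solutions in vector optimization problems. In: Proceedings of APORS 1994, pp. 497–504. World Scientific, Singapore (1995)
19. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Sov. Math. Dokl. **37**, 226–230 (1988)
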